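# Training Nonlinear Transformers for Error-Tolerant Chain-of-Thought: Sharp Thresholds and the Role of Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-Thought (CoT) prompts often contain incorrect steps. Li et al. (2025) state that a one-layer softmax Transformer trained on correct examples solves unseen tasks from such prompts, even on shifted patterns, with no condition on the number of training tasks. We determine how far this guarantee can hold. Training obeys a conservation law: the model learns to match inputs only by acquiring a preference for outputs it has seen, and this preference distorts the vote among erroneous examples. Suppose that training uses $n$ step functions on a large set of patterns. We find an explicit number $\kappa^*$, determined by the quality of the testing prompt, such that no stopping time works if $n<\kappa^*$. If $n>\kappa^*$, stochastic gradient descent (SGD) succeeds, but only within a window of training times that we compute. When the patterns shift, the threshold is squared. At least $2\kappa^{*2}$ step functions are necessary, and random ones have the sharp threshold $n^2/(n-1)=8\kappa^{*2}$. In this case the success of SGD is governed by how well the training tasks expand as a graph.

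## 1 Introduction

CoT prompting (Wei et al., 2022) shows a trained model several worked examples of a $K$-step task and asks it to produce the $K$ steps for a new query. Some worked examples may contain mistakes. The correct examples must then outvote the incorrect ones at every step.

Li et al. (2025) gave a training analysis of this problem for nonlinear attention. They describe a testing prompt by three numbers. A fraction $\alpha'$ of the examples start like the query. An example is correct throughout with probability at least $\tau$. At each step, any wrong output is at most $1-\rho$ times as likely as the correct one. Their Theorem 2 asserts that, after enough training, order $(\alpha'\tau\rho)^{-2}\log M$ examples give zero error on unseen tasks, where $M$ is the number of training patterns. Wang et al. (2026) derived further prompt-length bounds by modeling the Transformer as a counter.

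Both analyses treat all examples that match the query as having equal votes. However, the attention score of an example also depends on its output, and training changes this dependence. This leads to the question:

*Which training tasks let a Transformer outvote the errors in a CoT prompt?*

### 1.1 Major Contributions

We work in the model of Li et al. (2025). The answer depends on one number, which for $\rho\le 1/2$ satisfies

$$\kappa^*=\Theta\Big(\frac1\rho\log\frac1{\alpha'\tau\rho}\Big).$$

1. **A lower bound for every stopping time.** With $n<\kappa^*$ step functions, every iterate fails on some admissible testing task, however long the testing prompt is. On shifted patterns, the same holds for $n<2\kappa^{*2}$. For the collision-free training prompts defined below, the bound is independent of the loss, step sizes, batch size and number of samples. Thus Theorem 2 of Li et al. (2025) is false without an additional hypothesis.

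2. **A matching analysis of SGD.** We determine the trained attention weights on the patterns up to $o(1)$ in Frobenius norm. On unshifted patterns, SGD attains the threshold $\kappa^*$ exactly. Its tolerance to errors is lost once the training loss falls below order $(1-\rho)^{2n+2}$, although it remains accurate on error-free prompts.

3. **A spectral characterization under distribution shift.** Let $\sigma_2$ be the second singular value of the graph of training tasks. Up to an absolute constant, SGD can succeed on shifted patterns exactly when $n/\sigma_2$ exceeds $\kappa^*$. Random tasks come within a factor of four of the lower bound on $n$, and we find their exact threshold.

### 1.2 Related Works

**CoT with erroneous examples.** The closest works are Li et al. (2025) and Wang et al. (2026). Cui et al. (2024) study the sensitivity of CoT to perturbed reasoning steps, and Takanami and Pehlevan (2026) analyze CoT supervision for in-context regression. Our results identify when the counting rule is actually produced by training.

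**Task diversity and memorization.** Task diversity transitions are known for in-context linear regression (Raventós et al., 2023; Lu et al., 2025), and Singh et al. (2023) observed that in-context learning can fade during training. Li et al. (2024) give a sufficient coverage condition on training tasks for binary classification. Chen et al. (2024) show that a gradient step can make attention favor some outputs over others. Closest in spirit is Kawata et al. (2025). After one gradient step on the attention matrix, diverse data dilute a positional shortcut but not the induction head, which gives a threshold up to constants. A similar dilution occurs here, and we show that it is an invariant of the whole trajectory. To our knowledge, the exact threshold for erroneous prompts and the role of expansion are new.

**Attention dynamics under distribution shift.** Huang et al. (2024) and Deng et al. (2026) analyze softmax attention on orthonormal features, and the latter treat shifted features. Both fix at zero the block of the attention matrix that reads outputs, which is the block responsible for our lower bounds. That symmetries of a network give conserved quantities in training is well known (Kunin et al., 2021). The symmetry used here comes from the training tasks.

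## 2 Problem Formulation

A task $f=(f_1,\dots,f_K)$, with $K\ge2$, maps a query $z_0$ to the trajectory $z_k=f_k(z_{k-1})$.

### 2.1 The Model and Its Training Prompts

There are $M$ orthonormal training-relevant (TRR) patterns $\mathcal M=\{\mu_1,\dots,\mu_M\}$. We identify their span with $\mathbb R^M$ and the $\mu_i$ with its standard basis. The positional encodings $c_1,\dots,c_K$ are orthonormal, are supported on the input half of a column, and are orthogonal to the patterns.

Step $h$ of an example, with input $x$ and output $y$, is the context column $(x;y)+c_h$. A training prompt for step $k$ contains $l$ correct examples, the first $k-1$ steps of the query, and the query column $(a;0)+c_k$, where $a=z_{k-1}$. Its label is $z_k$.

The attention score is a bilinear form $W$ in the context column and the query column. In orthonormal coordinates, the score of context column $i$ is

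$$s_i=x_i^\top Ua+y_i^\top Va+e_{h_i}^\top Ra+x_i^\top U'e_k+y_i^\top V'e_k+S_{h_ik},\tag{1}$$

where $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$. The remaining coordinates of $W$ receive no gradient. We write $W=(\Theta,S)$ with $\Theta=(U,V,R,U',V')$. The attention weights, output and loss are

$$p_i=\frac{e^{s_i}}{\sum_je^{s_j}},\qquad F=\sum_ip_iy_i,\qquad \ell=\tfrac12\|F-z_k\|^2 .$$

The population loss is $L(W)=\mathbb E\,\ell$.

### 2.2 Training Algorithms

As in Li et al. (2025), $W$ is trained directly and the value matrix is fixed. SGD uses step size $\eta\le1$ and independent batches of $B$ independent prompts. The initialization satisfies $\|W^{(0)}\|_F=o(1)$ as $M\to\infty$.

More generally, a **gradient-span method** has iterates of the form $\gamma_tW^{(0)}$ plus a linear combination of gradients, with $|\gamma_t|\le1$. The gradients may be those of any differentiable loss of $F$, evaluated on training prompts at any weights. This includes momentum, norm clipping, weight decay and multiple epochs.

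### 2.3 Chain-of-Thought Inference

Testing uses an orthonormal set $\mathcal M'$ of testing-relevant (TSR) patterns and $l_{ts}$ examples. At each step, the model outputs the TSR pattern nearest to $F$, which is the output with the largest total attention weight. The completed step is appended to the prompt, and its output becomes the next query input.

## 3 Theoretical Results

Section 3.1 summarizes the findings, and Section 3.2 specifies the data. Sections 3.3–3.5 give the lower bound, the training dynamics and the matching guarantees.

### 3.1 Main Theoretical Insights

**P1. Matching inputs forces a bias on outputs.** A model that favors matching inputs by a score gap $u$ also favors familiar outputs by about $u/n$ on average. The gap must be large enough to suppress examples that have left the query's trajectory. The bias must be small enough to leave the correct output in the lead.

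**P2. Tolerance to errors is transient.** SGD increases the gap and the bias in a fixed ratio. Both requirements hold on an interval of training times, and this interval is nonempty exactly when $n>\kappa^*$.

**P3. A shift of the patterns adds up the biases.** One shifted pattern can overlap all $n$ familiar outputs, which raises the bias to order $u/\sqrt n$. If the task graph expands poorly, the bias is larger still.

### 3.2 The Formulation of Data and Tasks

**Training tasks.** Every training step function is a permutation of $\mathcal M$. The **task graph** has an edge $a\to y$ if some training step function maps $a$ to $y$. Its adjacency matrix is $N$, with $y^\top Na=1$ on edges. The out-neighbors $\mathcal N(a)$ are the **familiar outputs** of $a$.

We assume that the graph has no loops and that all in-degrees and out-degrees equal $n\ge2$. For example, the tasks may be built from $n$ step functions that have no fixed points and disagree pairwise at every pattern. Put

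$$\Pi=I-\mathbf 1\mathbf 1^\top/M,\qquad \sigma_2=\|\Pi N\|_{op}.$$

The matrices $\Pi$ and $N$ commute.

A **collision** in a training prompt is a context column whose output lies in $\mathcal N(a)$ but whose input is not $a$. Li et al. (2025, Section 3.2) assume that different inputs or different step functions never share an output. Applied to the patterns in a prompt, their assumption excludes collisions.

The next condition is used only for the exact analysis of SGD. It permits collisions.

**Condition 1.** The task, a uniform step $k$ and a uniform start $z_0$ are drawn independently. The patterns $z_0,\dots,z_K$ are always distinct, and $(z_{k-1},z_k)$ is uniform over the edges of the task graph. Exactly $\alpha l$ examples start at $z_0$, where $0<\alpha<1$. The other $m=(1-\alpha)l$ examples, called distractors, start independently according to one of two rules:

- *Plain sampling:* uniformly on $\mathcal M\setminus\{z_0\}$.
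- *Filtered sampling:* uniformly on those patterns of $\mathcal M\setminus\{z_0\}$ whose $K$ outputs avoid $\mathcal N(a)$.

**Example 1 (random step functions).** Draw $n$ independent uniform permutations, conditioned on their undirected multigraph having no cycle of length at most $K+1$. Use any task distribution on them in which each permutation is equally likely at a uniformly chosen step. The requirements of Condition 1 on the tasks then hold. A collision on the query's own trajectory would close a cycle of length at most $K+1$, so filtered sampling gives collision-free prompts.

**Testing tasks and prompts.** A testing instance consists of $\mathcal M'$, maps $f_k:\mathcal M'\to\mathcal M'$, a query $z_0$, a starting distribution, and transition matrices $A_1,\dots,A_K$. The examples are independent runs of this Markov chain. The instance is **admissible** if:

- an example starts at $z_0$ with probability at least $\alpha'$;
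- from every start, an example follows the correct trajectory with probability at least $\tau$;
- $A_k(x,y)\le(1-\rho)A_k(x,f_k(x))$ whenever $y\ne f_k(x)$.

The patterns are **unshifted** if $\mathcal M'\subseteq\mathcal M$, and **shifted** if $\mathcal M'$ is an orthonormal set in $\mathbf 1^\perp\subset\mathbb R^M$. Both classes satisfy condition (iv) in Theorem 2 of Li et al. (2025). We exclude the mean direction $\mathbf 1$ because it causes a separate, known failure (Deng et al., 2026).

We omit additive token noise. Bounded noise orthogonal to the TRR patterns and positional encodings changes scores by $o(1)$ and affects none of the results.

Throughout, $K,n,\alpha,\alpha',\tau$ and $\rho\in(0,1)$ are fixed, and $M\to\infty$. We assume $\tau\le1/(2-\rho)$, since a larger $\tau$ forces a larger $\rho$. We also assume $\alpha'\tau<1/(3-\rho)$.

**Definition 1.** A model **succeeds** on a class of patterns if, on every admissible instance of that class, all $K$ outputs are correct with probability at least $1-c^{-1}e^{-cl_{ts}}$. It **fails** if, on some admissible instance, at least one output is wrong with at least that probability. The bounds must hold for every $l_{ts}$, with $c>0$ independent of $M$, $l$ and the iteration.

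**Definition 2.** Put

$$r=1-\rho,\qquad \lambda=\log\frac1r,\qquad D=\frac1{\alpha'\tau}-1-r>1,\qquad \Lambda(u,b)=re^{b}+De^{b-u}.$$

Let $\kappa^*$ be the unique solution in $(1,\infty)$ of

$$\frac{\kappa^\kappa}{(\kappa-1)^{\kappa-1}}\,r^{\kappa-1}D=1 .\tag{2}$$

Lemma 1 proves uniqueness and the estimate for $\kappa^*$ given in Section 1.1.

### 3.3 A Lower Bound for Every Stopping Time

**Theorem 1.** *Suppose that one of the following holds.*

*(i) All training prompts are collision-free, and a gradient-span method runs for any number of iterations.*

*(ii) Each training prompt has a collision with probability at most $p_{\rm col}$, and SGD runs for $T$ iterations with $p_{\rm col}\,\eta T=o(M)$.*

*Then, for large $M$, surely under (i) and with probability $1-o(1)$ under (ii):*

- *Case A. If $n<\kappa^*$, every iterate fails on unshifted patterns.*
- *Case B. If $n<2\kappa^{*2}$, every iterate fails on shifted patterns.*

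**Remark 1.** Theorem 1 allows arbitrary task frequencies, and under (i) it allows adaptively chosen prompts. For Example 1 with plain sampling, $p_{\rm col}\le nKl/(M-1)$, so (ii) covers $\eta T=o(M^2/l)$.

Example 1 with filtered sampling can meet conditions (i)–(v) of Li et al. (2025, Theorem 2), and therefore gives a counterexample to it. Their proof shows that attention concentrates on the matching columns and then treats those columns as equally weighted. The second step does not hold.

### 3.4 The Training Dynamics of SGD

Define $\Theta^\circ=(n\Pi,\ \Pi N,\ 0,0,0)$ and $\Psi(S)=\max_{h\ne k}e^{S_{hk}-S_{kk}}$. Also put

$$Q(v)=\frac{\alpha e^{(n+1)v}}{\alpha e^{(n+1)v}+1-\alpha},\qquad H(v)=\Big(1+\frac1m\Big)Q(v)\big(1-Q(v)\big)^2 ,$$

and let $v_0=0$ and $v_{t+1}=v_t+\eta H(v_t)/(nM)$.

**Theorem 2.** *Assume Condition 1, $l\to\infty$ and $B/M\to\infty$. Fix $t_*>0$ and let $T=\lfloor t_*M/\eta\rfloor$. With probability $1-o(1)$, the SGD iterates satisfy, uniformly in $t\le T$,*

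$$\|\Theta^{(t)}-v_t\Theta^\circ\|_F=o(1),\qquad \Psi(S^{(t)})=O\Big(\frac1{1+\eta t}\Big),$$

$$L(W^{(t)})=\tfrac12\big(1-Q(v_t)\big)^2+O\Big(\frac1{1+\eta t}\Big)+o(1).$$

For fixed $v>0$, let $W_v$ be the first iterate with $v_t\ge v$. It occurs after $\Theta(M/\eta)$ iterations, so Theorem 2 covers it when $t_*$ is large enough.

### 3.5 CoT Generalization With and Without Distribution Shift

**Theorem 3.** *Under the assumptions of Theorem 2, the following hold with probability $1-o(1)$.*

- *Case A (unshifted patterns). $W_v$ succeeds if $\Lambda(nv,v)<1$ and fails if $\Lambda(nv,v)>1$. The first inequality defines a subinterval of $(0,\lambda)$, which is nonempty if and only if $n>\kappa^*$.*

- *Case B (shifted patterns). Suppose $\sigma_2\to\sigma$. If $n/\sigma>\sqrt2\,\kappa^*$, some $W_v$ succeeds. If $n/\sigma<\sqrt{2/5}\,\kappa^*$, every iterate $t\le T$ fails.*

- *Case C (shifted patterns, random tasks). In Example 1, $W_v$ succeeds if $\Lambda\big(nv,\sqrt{8(n-1)}\,v\big)<1$ and fails if this quantity exceeds $1$. Some $v>0$ satisfies the first inequality if and only if $n^2/(n-1)>8\kappa^{*2}$.*

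**Remark 2 (overtraining).** For every fixed $n$, the model $W_v$ fails on unshifted patterns when $v\ge\lambda$. The limiting loss at $v=\lambda$ is

$$\frac12\Big(1+\frac{\alpha}{1-\alpha}(1-\rho)^{-(n+1)}\Big)^{-2}.$$

Error-free evaluation does not reveal this failure. The proof of Lemma 3, with $r=0$ and $\tau=1$, shows that $W_v$ solves all error-free unshifted instances once $v$ is large enough.

**Remark 3 (cyclic shifts).** Suppose the step functions are $\mu_i\mapsto\mu_{i+d_j \bmod M}$ for $j\le n$. Then $\sigma_2=\max_{0<t<M}|\sum_je^{2\pi\mathrm i\,td_j/M}|$. By the pigeonhole principle, some such $t$ puts every $td_j/M$ within $O(M^{-1/n})$ of an integer, so $\sigma=n$. Hence, if $\kappa^*>\sqrt{5/2}$, Case B gives failure for every fixed number of cyclic shifts.

**Corollary 1.** *Fix $j\ge1$ and $\theta\in(1/2,1)$. Train on $j$ tasks with $n=jK$ distinct step functions. Test on examples whose steps are each correct with probability at least $\theta$. For all sufficiently large $K$:*

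- *If $\theta^{j+1}>(1-\theta)^j$, then in the setting of Theorem 3 some $W_v$ succeeds on unshifted patterns.*
- *If $\theta^{j+1}<(1-\theta)^j$, then in the setting of Theorem 1 every iterate fails on unshifted patterns.*
- *For every $\theta$, in the setting of Theorem 1 every iterate fails on shifted patterns.*

An unbiased vote needs only $\theta>1/2$. For a model trained on one long task, the critical step accuracy is instead $(\sqrt5-1)/2\approx0.618$.

## 4 The Mechanism and the Proof Sketch

### 4.1 Training Cannot Separate Matching Inputs from Familiar Outputs

Define the average preferences for matching inputs and for familiar outputs by

$$\bar u=\frac{\langle U,\Pi\rangle}{M-1},\qquad \bar b=\frac{\langle V,\Pi N\rangle}{M-1}.$$

**Proposition 1.** *Under hypothesis (i) of Theorem 1, $\bar u-\bar b=o(1)$ uniformly over all iterates. Under hypothesis (ii), the same holds with probability $1-o(1)$.*

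In a collision-free prompt, a column has a matching input exactly when it has a familiar output. Gradients therefore reinforce the two rules equally. The quantity $\bar b$ sums over the $n$ familiar outputs, so each receives a share $1/n$ on average.

This bias is harmless in training, where all matching columns have the same output. In an erroneous prompt they disagree, and a familiar wrong output can defeat an unfamiliar correct one.

### 4.2 An Overview of the Proof

With input gap $u$ and output bias $b$, the worst ratio of wrong to correct attention weight is $\Lambda(u,b)$. The term $re^b$ comes from errors at the current step. The term $De^{b-u}$ comes from examples that are off the query's trajectory. Lemmas 2 and 3 make this precise.

For Theorem 1, we average over a random family of testing instances. The average of $u-\kappa b$ is essentially $\bar u-\bar b$, with $\kappa\approx n$ for unshifted patterns and $\kappa\approx\sqrt{n/2}$ for shifted ones. Proposition 1 then gives an instance with $u\le\kappa b+o(1)$, on which $\Lambda>1$ if $\kappa<\kappa^*$.

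For Theorem 2, Lemma 4 shows that attention quickly moves to the current step, the first of the two training stages described by Li et al. (2025). Lemma 5 shows that the remaining gradient points along $\Theta^\circ$. Theorem 3 follows by computing the largest output bias in each class of patterns.

## 5 Numerical Examples

The following values are evaluations of (2), not simulations.

Example 1 of Li et al. (2025) has $\tau=0.36$ and $\rho=1/3$. With $\alpha'=0.8$ we obtain $\kappa^*\approx10.63$. Thus 11 step functions are necessary and sufficient on unshifted patterns. On shifted patterns more than 225 are necessary, and the threshold for random step functions is about 900.

Their default experimental values $(\alpha',\tau,\rho)=(0.8,0.5,0.8)$ give $\kappa^*\approx2.04$, so the obstruction is much weaker there.

## 6 Conclusion, Limitations, and Future Works

We found the exact number of training step functions that a one-layer Transformer needs in order to tolerate erroneous CoT examples. A shift of the patterns squares this number and makes expansion of the task graph the deciding property for SGD.

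The results are asymptotic in $M$ with $n$ fixed. For shifted patterns, a factor of about four remains between the general lower bound and the threshold for random tasks. When collisions occur, the lower bounds cover only the stated numbers of iterations. They do not cover coordinatewise preconditioning such as Adam, separately trained key and query matrices, or deeper models. Frequent collisions break the conservation law, so choosing distractors that collide on purpose is a natural way to try to lower the threshold.

# APPENDIX

## A Preliminaries

The positive constants $c,C$ depend only on the fixed parameters and may change from line to line. We use the following published results.

**Fact 1 (Massart, 1990).** The empirical distribution function of $l_{ts}$ independent, identically distributed samples is uniformly within $\gamma/2$ of the true one, except with probability $2e^{-l_{ts}\gamma^2/2}$. On a finite set, all empirical frequencies are then within $\gamma$ of their probabilities.

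**Fact 2.** Take $n\ge2$ independent uniform permutations of $M$ points, with $n$ fixed.

(a) The sum $N$ of their matrices satisfies $\|\Pi N\|_{op}\le2\sqrt{n-1}+o(1)$ with probability $1-o(1)$ (Bordenave and Collins, 2019).

(b) For fixed $j$, the numbers of cycles of lengths $1,\dots,j$ in their undirected multigraph converge jointly to independent Poisson variables with finite means (Dumitriu et al., 2013).

By (b), the conditioning event in Example 1 has probability bounded away from zero. Events of probability $1-o(1)$ therefore keep that property after conditioning.

**Gradients.** For a training prompt with label $z$, write $q=F$ and $q_y=y^\top q$. Then $s_i=\langle\Theta,\varphi_i\rangle+S_{h_ik}$, where

$$\varphi_i=(x_ia^\top,\ y_ia^\top,\ e_{h_i}a^\top,\ x_ie_k^\top,\ y_ie_k^\top),\qquad\|\varphi_i\|_F=\sqrt5 .$$

Since $\partial q/\partial s_i=p_i(y_i-q)$,

$$g_i:=\frac{\partial\ell}{\partial s_i}=p_i\big(q_{y_i}-\mathbb 1[y_i=z]+q_z-\|q\|^2\big),\qquad \sum_ig_i=0,\qquad |g_i|\le2p_i .\tag{3}$$

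**Lemma 1.** *The function $G(\kappa)=\inf_{b\in\mathbb R}\Lambda(\kappa b,b)$ is continuous on $[1,\infty)$. Equation (2) has a unique solution $\kappa^*>1$, and $G>1$ on $[1,\kappa^*)$. For $\kappa>0$, the set $\{b>0:\Lambda(\kappa b,b)<1\}$ is a subinterval of $(0,\lambda)$, and it is nonempty if and only if $\kappa>\kappa^*$. If $\rho\le1/2$, then $\kappa^*=\Theta(\rho^{-1}\log\frac1{\alpha'\tau\rho})$ with absolute constants.*

**Probes.** Put $\theta_0=((1+r)\tau)^{1/(K-1)}\le1$ and $J=\max\{1,\lceil(1-\theta_0)/(r\theta_0)\rceil\}$. A **probe** consists of patterns $a,y,z$ and a set $X$ of $J$ patterns, all from one orthonormal set, such that $a\notin X$ and $z\notin X\cup\{a,y\}$. With $\bar x$ the mean of $X$, its gap and bias are

$$u=(a-\bar x)^\top(Ua+U'e_K),\qquad b=(y-z)^\top(Va+V'e_K).$$

**Lemma 2.** *Fix $\gamma>0$ and either class of patterns. A model fails on that class if*

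*(a) some probe in the class has $\Lambda(u,b)\ge1+\gamma$, or*

*(b) two orthogonal patterns $a,x$ in the class satisfy $(x-a)^\top(Va+V'e_1)\ge\lambda+1$.*

*The constant in Definition 1 does not depend on the model.*

**Lemma 3.** *Fix $v>0$, and suppose $\|\Theta-v\Theta^\circ\|_F=o(1)$ and $\Psi(S)=o(1)$. The model succeeds on unshifted patterns if $\Lambda(nv,v)<1$. If $\sigma_2\le\sigma+o(1)$ and $\Lambda(nv,\sqrt2\sigma v)<1$, it succeeds on shifted patterns.*

For $v\in[0,t_*]$ and $\delta_0\in(0,1]$, let $\Omega_v$ be the set of weights satisfying

$$\|\Theta-v\Theta^\circ\|_F\le\delta_0,\qquad S_{hk}\le S_{kk}+\delta_0\ \text{ for all }h,k.$$

On $\Omega_v$ we have $|\langle\Theta,\varphi_i\rangle|\le C$. Each step has $l$ or $l+1$ context columns, so

$$\frac cl\,e^{S_{h_ik}-S_{kk}}\le p_i\le\frac Cl\,e^{S_{h_ik}-S_{kk}},\qquad p_i\le\frac Cl,\tag{4}$$

with constants independent of $\delta_0$. The next two lemmas assume Condition 1 and large $l,M$.

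**Lemma 4.** *If $\delta_0$ is a sufficiently small constant, then on every $\Omega_v$,*

$$\frac{\partial L}{\partial S_{hk}}\ge c\,e^{S_{hk}-S_{kk}}\quad(h\ne k),\qquad \frac{\partial L}{\partial S_{kk}}\le0 .$$

**Lemma 5.** *On every $\Omega_v$,*

$$\Big\|\nabla_\Theta L(\Theta,S)+\frac{H(v)}{nM}\Theta^\circ\Big\|_F\le\frac CM\|\Theta-v\Theta^\circ\|_F+\frac C{\sqrt M}\Big(\Psi(S)+\frac1M\Big).$$

*Moreover, $L(v\Theta^\circ,S)=\frac12(1-Q(v))^2+O(\Psi(S)+1/l+1/M)$.*

## B Proof of Main Theorems

### B.1 Proof of Theorem 1

Put

$$\tilde N=N+\frac n{M-1}I,\qquad n_M=\frac{nM(M-n-1)}{(M-1)^2},\qquad \bar d=\frac{\langle V,\Pi\rangle}{M-1}.$$

Then $n_M\le n$ and $n_M\to n$. For each class we construct a random probe satisfying

$$\mathbb E[a-\bar x]=\mathbb E[y-z]=0,\qquad \mathbb E[(a-\bar x)a^\top]=\frac{\Pi}{M-1},\qquad \mathbb E[(y-z)a^\top]=\frac{\Pi\tilde N}{\kappa_M(M-1)}.\tag{5}$$

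**Unshifted patterns, with $\kappa_M=n_M$.** Choose $a$ uniformly from $\mathcal M$, and $X$ uniformly among the $J$-subsets of $\mathcal M\setminus\{a\}$. Choose $y$ uniformly from $\mathcal N(a)$, and $z$ uniformly outside $\mathcal N(a)\cup X\cup\{a\}$. By symmetry, given $a$, the pattern $z$ is uniform outside $\mathcal N(a)\cup\{a\}$. Hence

$$\mathbb E[a-\bar x\mid a]=\frac M{M-1}\Pi a,\qquad \mathbb E[y-z\mid a]=\frac{Na}n-\frac{\mathbf 1-Na-a}{M-n-1}=\frac{M-1}{n(M-n-1)}\Pi\tilde Na .$$

Now $\mathbb E\,aa^\top=I/M$ and $\Pi\,\mathbb Ea=0$ give (5).

**Shifted patterns, with $\kappa_M=\sqrt{n_M/2}$.** Let $a=\pm\sqrt{M/(M-1)}\,\Pi\mu_i$, with a uniform index and an independent uniform sign. Then $\|a\|=1$, $\mathbb Ea=0$ and $\mathbb E\,aa^\top=\Pi/(M-1)$. Since the graph is $n$-regular and has no loops,

$$a^\top Na=-\frac n{M-1},\qquad \|Na\|^2=\frac{n(M-n)}{M-1}.$$

Thus $\tilde Na$ is orthogonal to $a$ and $\mathbf 1$, and its squared norm is $n_M$. Put $\zeta=\tilde Na/\sqrt{n_M}$. Choose orthonormal $\omega_0,\dots,\omega_J$ orthogonal to $\mathbf 1,a,\zeta$, and set

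$$y=\frac{\omega_0+\zeta}{\sqrt2},\qquad z=\frac{\omega_0-\zeta}{\sqrt2},\qquad X=\pm\{\omega_1,\dots,\omega_J\},\tag{6}$$

with a new independent uniform sign. Then $y-z=\sqrt2\,\zeta$ and $\mathbb E[\bar x\mid a]=0$, which gives (5).

**Conclusion.** Fix an iterate. By (5), $\mathbb E[(\bar x-a)^\top(Va+V'e_1)]=-\bar d$. If $\bar d\le-\lambda-1$, then some probe contains an $x\in X$ satisfying Lemma 2(b), and the model fails.

Otherwise, (5) and Proposition 1 give

$$\mathbb E[u-\kappa_Mb]=\bar u-\bar b-\frac{n\bar d}{M-1}\le\delta,$$

where $0\le\delta=o(1)$ does not depend on the iterate. So some probe has $u\le\kappa_Mb+\delta$.

In Case A, this probe satisfies $\Lambda(u,b)\ge e^{-\delta}G(n_M)$, and the right side tends to $G(n)>1$.

In Case B, exchange $y$ and $z$ if $b<0$. By (6), the result is still a probe, and now $u\le\sqrt{n/2}\,b+\delta$. Since $1\le\sqrt{n/2}<\kappa^*$, we obtain $\Lambda(u,b)\ge e^{-\delta}G(\sqrt{n/2})$, and the right side again tends to a limit greater than $1$.

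In both cases Lemma 2(a) applies. ∎

### B.2 Proof of Theorem 2

Let $\tilde W^{(t)}=-\eta\sum_{s<t}\nabla L(W^{(s)})$. Then $W^{(t)}-W^{(0)}-\tilde W^{(t)}$ is a martingale. By (3), each sample gradient has Frobenius norm at most $2\sqrt6$. Doob's inequality gives

$$\mathbb E\max_{t\le T}\|W^{(t)}-W^{(0)}-\tilde W^{(t)}\|_F^2\le\frac{96\eta^2T}B\le\frac{96t_*M}B=o(1).$$

Hence there is a deterministic $\delta=o(1)$ such that, with probability $1-o(1)$, $\|W^{(t)}-\tilde W^{(t)}\|_F\le\delta$ for all $t\le T$. We work on this event.

Since $H\le1$, we have $v_t\in[0,t_*]$. We prove $W^{(t)}\in\Omega_{v_t}$ by induction, with $\delta_0$ as in Lemma 4. The claim holds at $t=0$. Assume it holds for all $s<t$.

For $h\ne k$, put $\Delta_s=\tilde S^{(s)}_{kk}-\tilde S^{(s)}_{hk}$, so that $\Delta_0=0$. Lemma 4 gives $\Delta_{s+1}\ge\Delta_s+c\eta e^{-\Delta_s}$ for $s<t$. Therefore $e^{\Delta_{s+1}}\ge e^{\Delta_s}+c\eta$, and

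$$\Psi(S^{(s)})\le\frac{e^{2\delta}}{1+c\eta s}\qquad(s\le t).$$

In particular, $S^{(t)}_{hk}\le S^{(t)}_{kk}+2\delta$ and $\eta\sum_{s<t}\Psi(S^{(s)})\le C\log M$.

Put $E_s=\|\Theta^{(s)}-v_s\Theta^\circ\|_F$. Summing Lemma 5 and using the recursion for $v_s$ gives, for all $t'\le t$,

$$E_{t'}\le\delta+\frac{C\log M}{\sqrt M}+\frac{C\eta}M\sum_{s<t'}E_s .$$

The discrete Grönwall inequality yields

$$E_t\le e^{Ct_*}\Big(\delta+\frac{C\log M}{\sqrt M}\Big)=o(1).$$

For large $M$, this closes the induction and proves the first two claims. The loss formula follows from Lemma 5, because $L$ is $2\sqrt5$-Lipschitz in $\Theta$ by (3). ∎

### B.3 Proof of Theorem 3

At the iterate $W_v$ we have $v_t=v+O(1/M)$ and $\eta t=\Theta(M)$. Also $\|\Theta^\circ\|_F=O(\sqrt M)$. By Theorem 2, the hypotheses of Lemma 3 on the weights hold. All the success claims now follow from Lemmas 1 and 3, using Fact 2(a) in Case C. Lemma 1 also gives the criteria for a suitable $v$ to exist. It remains to prove the failure claims.

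**Case A.** A probe with $y\in\mathcal N(a)$ and $z\notin\mathcal N(a)$ has $u=nv+o(1)$ and $b=v+o(1)$. Apply Lemma 2(a).

**Case B.** Define

$$\beta=\max\{\zeta^\top Na:\ a,\zeta\in\mathbf 1^\perp\text{ orthonormal}\}.$$

Applying construction (6) to a maximizing pair gives a probe with

$$u=nv_t+o(1),\qquad b=\sqrt2\,\beta v_t+o(1).\tag{7}$$

For orthonormal $a,a'\in\mathbf 1^\perp$, put $a_\pm=(a\pm a')/\sqrt2$. Then

$$|a^\top Na-a'^\top Na'|=|a_-^\top Na_++a_+^\top Na_-|\le2\beta .$$

Extend $a$ to an orthonormal basis of $\mathbf 1^\perp$, on which $N$ has trace $-n$. Averaging over the basis gives $|a^\top Na|\le2\beta+n/(M-1)$. The component of $Na$ orthogonal to $a$ has norm at most $\beta$. Since $a$ was an arbitrary unit vector in $\mathbf 1^\perp$, we get $\sigma_2\le\sqrt5\,\beta+o(1)$.

Consequently, (7) implies $u\le\kappa b+o(1)$ with $\kappa=\sqrt{5/2}\,n/\sigma\in[1,\kappa^*)$. Lemmas 1 and 2(a) give failure at every $t\le T$.

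**Case C.** By (7) and Lemma 2(a), it suffices to show $\beta\ge2\sqrt{n-1}-o(1)$. We adapt the test vectors of the Alon–Boppana bound (Nilli, 1991).

Fix an integer $I\ge1$. By Fact 2(b) and the bounded degrees, with probability $1-o(1)$ there are two vertices whose balls of radius $2I+1$ are disjoint trees. From the first vertex, consider nonbacktracking walks that traverse edges alternately forward and backward, starting forward. For $1\le j\le2I$, those of length $j$ have $n(n-1)^{j-1}$ distinct endpoints. Let $\phi_j$ be the unit-normalized indicator of these endpoints.

Edges between consecutive levels point from the even level to the odd one, and $\phi_{\rm odd}^\top N\phi_{\rm even}=\sqrt{n-1}$ for each consecutive pair. Hence the orthonormal vectors

$$a=I^{-1/2}\sum_{j=1}^I\phi_{2j},\qquad \zeta=I^{-1/2}\sum_{j=1}^I\phi_{2j-1}$$

satisfy $\zeta^\top Na=(2-1/I)\sqrt{n-1}$.

From each vector, subtract its copy around the second vertex, and divide by $\sqrt2$. This preserves orthonormality and the value of $\zeta^\top Na$, and it places both vectors in $\mathbf 1^\perp$. Since $I$ is arbitrary, the bound follows. ∎

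### B.4 Proof of Corollary 1

Take $\rho=2-1/\theta$ and $\tau=\theta^K$, so that $r=(1-\theta)/\theta$. Every instance with step accuracy at least $\theta$ meets these two parameters. Conversely, $\theta_0=1/(1+r)=\theta$, so the instances constructed for Lemma 2 have step accuracy at least $\theta$.

For large $K$ we have $D>1$ and $\log D=K\log(1/\theta)+O(1)$. At $\kappa=jK$, the logarithm of the left side of (2) is

$$K\log\frac{(1-\theta)^j}{\theta^{j+1}}+O(\log K).$$

By (8) below, its sign is positive when $jK<\kappa^*$ and negative when $jK>\kappa^*$. At $\kappa=\sqrt{jK/2}$, the logarithm is $K\log(1/\theta)-O(\sqrt K)>0$, so $jK<2\kappa^{*2}$. Apply Theorems 1 and 3. ∎

### B.5 Proof of Proposition 1

Let $Z$ be the weight with $U=\Pi$, $V=-\Pi N$ and all other blocks zero. Then $\bar u-\bar b=\langle W,Z\rangle/(M-1)$. This is $o(1)$ at initialization, since $\|Z\|_F=O(\sqrt M)$.

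Moving $W$ in the direction $Z$ changes $s_i$ at the rate

$$\mathbb 1[x_i=a]-\mathbb 1[y_i\in\mathcal N(a)]+\frac{n-1}M .$$

Training examples are correct, so $x_i=a$ implies $y_i\in\mathcal N(a)$. In a collision-free prompt the converse also holds. All scores then change at the same rate, and $F$ is unchanged. Every gradient on such a prompt is therefore orthogonal to $Z$, which proves the claim under (i).

On a prompt with collisions, (3) gives $|\langle\nabla\ell,Z\rangle|\le2$. Under (ii), the expected maximal change of $\bar u-\bar b$ is thus at most $2p_{\rm col}\eta T/(M-1)=o(1)$. Markov's inequality completes the proof. ∎

## C Proof of Lemmas

### C.1 Proof of Lemma 1

We have $G(1)=D$. For $\kappa>1$, the infimum is attained at $e^{\kappa b}=(\kappa-1)D/r$, which gives

$$G(\kappa)^\kappa=\frac{\kappa^\kappa}{(\kappa-1)^{\kappa-1}}\,r^{\kappa-1}D.\tag{8}$$

With $w=1/\kappa$, this becomes

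$$\log G=-w\log w-(1-w)\log(1-w)+(1-w)\log r+w\log D .$$

The right side is continuous and concave on $[0,1]$, negative at $0$ and positive at $1$. So it has a unique zero, $G>1$ below $\kappa^*$, and $G<1$ above $\kappa^*$.

The function $b\mapsto\Lambda(\kappa b,b)$ is convex. It exceeds $1$ if $b\ge\lambda$, and also if $(1-\kappa)b\ge0$, because $D>1$. These observations prove the statement about the interval.

Finally, let $\rho\le1/2$. Then $\lambda=\Theta(\rho)$, and $G(2)^2=4rD>1$ gives $\kappa^*>2$. Equation (2) reads

$$(\kappa^*-1)\lambda=\log(D\kappa^*)+\vartheta\qquad\text{for some }\vartheta\in(0,1).$$

Thus $x=\rho\kappa^*$ is bounded below by a positive absolute constant and satisfies $x=\Theta(\log(D/\rho)+\log x)$. Since $D/\rho\ge2$, it follows that $x=\Theta(\log(D/\rho))$. Now use $D\le1/(\alpha'\tau)\le3D$. ∎

### C.2 Proof of Lemma 2

**(a)** Take $\mathcal M'=X\cup\{a,y,z\}$ and the query $a$. Define the instance as follows.

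- An example starts at $a$ with probability $\alpha'$, and otherwise uniformly in $X$.
- The maps $f_1,\dots,f_{K-1}$ are the identity. In each of these steps, an example at $a$ stays with probability $\theta_0$ and otherwise moves uniformly into $X$.
- The map $f_K$ sends $a$ to $z$, sends every element of $X$ to $y$, and is arbitrary elsewhere. At this step, an example at $a$ outputs $z$ with probability $1/(1+r)$ and otherwise outputs $y$.
- All other transitions are error-free.

The instance is admissible because $(1-\theta_0)/J\le r\theta_0$ and $\theta_0^{K-1}/(1+r)=\tau$. When $\tau\ge(2-\rho)^{-K}$, we have $J=1$, and $f_K$ can be chosen to be a permutation.

At step $K$, the columns $(a,z)$, $(a,y)$ and $(x,y)$, for each $x\in X$, have respective probabilities

$$\alpha'\tau,\qquad r\alpha'\tau,\qquad D\alpha'\tau/J.$$

By Fact 1, all these counts are within a factor $(1+\gamma)^{1/3}$ of their means, except with probability $2e^{-cl_{ts}}$.

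If one of the first $K-1$ outputs is wrong, there is nothing to prove. Otherwise, the last query input is $a$, and only the step-$K$ columns $(a,z)$ have output $z$. By Jensen's inequality over $X$, the attention weight of $y$ divided by that of $z$ is at least

$$(1+\gamma)^{-2/3}e^b\Big(r+\frac DJ\sum_{x\in X}e^{(x-a)^\top(Ua+U'e_K)}\Big)\ge(1+\gamma)^{-2/3}\Lambda(u,b)>1 .$$

So the last output is wrong.

**(b)** Add two further orthonormal patterns $a',x'$ from the class. The query and all examples start at $a$. Let $f_1$ be the identity, where an example at $a$ stays with probability $1/(1+r)\ge\tau$ and otherwise moves to $x$. Let $f_2$ exchange $a$ with $a'$ and $x$ with $x'$. All later maps are the identity, and all other transitions are error-free.

This instance is admissible, and only first-step columns have output $a$ or $x$. By Fact 1, the ratio of the count of $x$ to that of $a$ is at least $r/2$, except with probability $2e^{-cl_{ts}}$. The ratio of their attention weights is then at least $re^{\lambda+1}/2=e/2>1$. So the first output is wrong. ∎

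### C.3 Proof of Lemma 3

Suppose the outputs before step $k$ are correct, and put $a=z_{k-1}$ and $z=z_k$. Up to a common constant, a column $(x,y)$ at step $h$ has score

$$nv\,\mathbb 1[x=a]+v\,y^\top Na+S_{hk}+o(1),$$

uniformly over instances. The second term varies over $y\in\mathcal M'$ by at most $b+o(1)$, where $b=v$ for unshifted patterns and $b=\sqrt2\sigma v$ for shifted ones.

Let $\pi_y$ be the probability that the step-$k$ column of an example is $(a,y)$, and let $\hat\pi_y$ be its empirical frequency. Admissibility gives $\pi_z\ge\alpha'\tau$ and $\pi_y\le r\pi_z$ for $y\ne z$.

There are at most $2Kl_{ts}$ columns from other steps. So the attention weight of any $y\ne z$, divided by that of $z$, is at most

$$e^{b+o(1)}\,\frac{\hat\pi_y+e^{-nv}(1-\hat\pi_z-\hat\pi_y)+2K\Psi(S)}{\hat\pi_z}.\tag{9}$$

The numerator is increasing in $\hat\pi_y$. If we replace $\hat\pi$ by $\pi$ and drop the vanishing terms, (9) is therefore at most

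$$e^b\big(r+e^{-nv}(1/\pi_z-1-r)\big)\le\Lambda(nv,b)<1 .$$

Hence there is a constant $\gamma>0$ such that, for large $M$, (9) is below $1$ whenever all frequencies are within $\gamma$ of their probabilities. By Fact 1, this holds at all $K$ steps except with probability $2Ke^{-l_{ts}\gamma^2/2}$. Induction on $k$ completes the proof. ∎

### C.4 Proof of Lemma 4

Only prompts for step $k$ contribute to these derivatives, so we condition on $k$. Write $q=q'+q''$, where $q''$ is the contribution of the distractors. By (4), $q'_z\ge c_1$ and $\|q''\|_1\ge c_1$, for a constant $c_1>0$ independent of $\delta_0$.

No column has a larger value of $\langle v\Theta^\circ,\varphi_i\rangle$ than the matching step-$k$ columns. On $\Omega_v$, no score therefore exceeds theirs by more than $(2\sqrt5+1)\delta_0\le6\delta_0$.

The outputs $z_1,\dots,z_K$ are distinct. Each occurs in at most $\alpha l+1$ columns contributing to $q'$, and $z$ occurs in exactly $\alpha l$. For small $\delta_0$ and large $l$,

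$$\|q'\|^2\le\|q'\|_1\|q'\|_\infty\le(1-c_1)\Big(1+\frac1{\alpha l}\Big)e^{6\delta_0}q'_z\le\Big(1-\frac{c_1}2\Big)q'_z .$$

It follows that $q_z-\|q\|^2\ge c_1^2/2-3\|q''\|$.

Two columns from different distractors have the same output with probability at most $2/M$. So (4) gives $\mathbb E\|q''\|^2\le C(1/l+1/M)$. For $h\ne k$, a step-$h$ column can have output $z$ only if it belongs to a distractor, and it then does so with probability at most $2/M$. By (3) and (4),

$$\mathbb E\sum_{i:h_i=h}g_i\ge\mathbb E\sum_{i:h_i=h}p_i\Big(\frac{c_1^2}2-3\|q''\|-\mathbb 1[y_i=z]\Big)\ge e^{S_{hk}-S_{kk}}\Big(c-C\sqrt{\tfrac1l+\tfrac1M}\Big).$$

The left side equals $K\,\partial L/\partial S_{hk}$, which proves the first claim. The second follows from $\sum_h\partial L/\partial S_{hk}=0$. ∎

### C.5 Proof of Lemma 5

Condition on the task and on $k$. Call a pair consisting of a query start and a distractor start *excluded* if the sampling rule forbids it. Since step functions are permutations and the graph is $n$-regular, each pattern occurs in at most $nK+1$ excluded pairs in either position.

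For large $M$, any $j\le3$ of the starts of the query and distractors thus take prescribed values with probability at most $(2/M)^j$. Prescribing $a$, $x_i$ or $y_i$ prescribes one start.

**Step 1: smoothness.** Differentiating (3) gives $|\partial g_i/\partial s_j|\le C(p_i\mathbb 1[i=j]+p_ip_j)$. For any direction $E$, the Cauchy–Schwarz inequality and (4) give

$$|\nabla^2_\Theta L[E,E]|\le\frac Cl\,\mathbb E\sum_i\langle E,\varphi_i\rangle^2\le\frac CM\|E\|_F^2 .$$

The last inequality holds because $\langle E,\varphi_i\rangle$ is a sum of five entries of $E$, and any given entry is used with probability at most $2/M$. Since $\Omega_v$ is convex, it remains to prove the lemma at $\Theta=v\Theta^\circ$.

**Step 2: the gradient of one prompt.** Let $\varphi_0$ be the feature of the matching step-$k$ columns. Index the step-$k$ columns of the distractors by $j=1,\dots,m$. Write $\Psi=\Psi(S)$ and $Q=Q(v)$, and define

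$$\mathcal E_j=\mathbb 1[y_j\in\mathcal N(a)]+\frac1m\#\{j'\ne j:y_{j'}=y_j\},\qquad \mathcal E=\Psi+\frac1m\sum_j\mathcal E_j .$$

After a common rescaling, the unnormalized attention weights are:

- $e^{(n+1)v}$ for a matching step-$k$ column;
- $e^v$ for column $j$ if $y_j\in\mathcal N(a)$, and $1$ otherwise;
- at most $C\Psi$ for a column from another step.

Their sum is $l(\alpha e^{(n+1)v}+1-\alpha)$ times a factor in $[1,1+C\mathcal E]$. With $p^\circ=(1-Q)/m$, it follows that

$$mp_j=1-Q+O(\mathcal E+\mathcal E_j),\qquad \Big\|q-Qz-p^\circ\sum_jy_j\Big\|_1=O(\mathcal E).$$

Since $y_j\ne z$ for every $j$,

$$q_z=Q+O(\mathcal E),\qquad q_{y_j}=p^\circ+O(\mathcal E+\mathcal E_j),\qquad \|q\|^2=Q^2+(1-Q)p^\circ+O(\mathcal E).$$

These estimates and $\mathbb E\,\mathcal E=O(\Psi+1/M)$ prove the loss formula.

Substituting them into (3) gives $mg_j=H(v)+O(\mathcal E+\mathcal E_j)$. Also, $\sum_ig_i=0$ implies $\nabla_\Theta\ell=\sum_ig_i(\varphi_i-\varphi_0)$. Therefore, entrywise,

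$$\Big|\nabla_\Theta\ell+\frac{H(v)}m\sum_j(\varphi_0-\varphi_j)\Big|\le\frac Cm\sum_j(\mathcal E+\mathcal E_j)(\varphi_0+\varphi_j)+\frac{C\Psi}l\sum_{i:h_i\ne k}(\varphi_0+\varphi_i).\tag{10}$$

**Step 3: the expected error.** Suppose a nonnegative measure $\nu$ gives mass at most $\delta/M$ to each event $\{a=\mu\}$, $\{x_i=\mu\}$ and $\{y_i=\mu\}$, for every $\mu\in\mathcal M$. Then

$$\Big\|\int\varphi_i\,d\nu\Big\|_F\le\delta\sqrt{5/M}.\tag{11}$$

Indeed, each of the five blocks consists of $M$ rows or columns whose $\ell_1$ norms are at most $\delta/M$. In particular, $\|\mathbb E\varphi_i\|_F\le CM^{-1/2}$.

Each event counted in $\mathcal E_j$ confines two starts to a set of pairs in which every pattern occurs at most $n$ times in either position. Intersect this event with one that prescribes a single start. If that start is one of the two, the probability is at most $n(2/M)^2$. Otherwise, it is at most $nM(2/M)^3$. Thus (11) gives

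$$\|\mathbb E[\mathcal E_j\varphi_{j'}]\|_F\le CM^{-3/2}\qquad(0\le j'\le m).$$

The expectation of the right side of (10) therefore has Frobenius norm at most $CM^{-1/2}(\Psi+1/M)$.

**Step 4: the main term.** Compare the joint law of the query start and the start of distractor $j$ with the uniform law on $\mathcal M^2$. They differ by $M^{-2}$ on excluded pairs and by $O(M^{-3})$ elsewhere. The absolute difference thus has marginals $O(M^{-2})$. By (11), passing to the uniform law changes $\mathbb E[\varphi_0-\varphi_j]$ by $O(M^{-3/2})$ in Frobenius norm.

Under the uniform law, now average over the task and $k$. Since $(a,z)$ is a uniform edge, the $U$ and $V$ blocks of $\mathbb E[\varphi_0-\varphi_j]$ are

$$\frac IM-\frac{\mathbf 1\mathbf 1^\top}{M^2}=\frac\Pi M\qquad\text{and}\qquad\frac N{nM}-\frac{\mathbf 1\mathbf 1^\top}{M^2}=\frac{\Pi N}{nM}.$$

The $R$ block vanishes identically. The $U'$ and $V'$ blocks vanish because $a,z,x_j,y_j$ are each uniform given $k$. Hence the expectation equals $\Theta^\circ/(nM)$. Together with (10) and Steps 1 and 3, this proves the lemma. ∎
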